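# Nonparametric Quantile Regression with Bounded Memory: Dimension-Free Rates Need Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recurrent neural networks (RNNs) with about $n^{1/(2\gamma^\star+1)}$ weights estimate a conditional quantile function in a hierarchical interaction model at the dimension-free rate $n^{-\gamma^\star/(2\gamma^\star+1)}$, provided the empirical risk is minimized exactly. We ask how much memory is needed to reach this rate by any procedure that scans the series $T$ times while keeping $M$ bits. When the model admits a component that is only Lipschitz, we prove that $MT\ge n^{1-\eta}$ is necessary, where $\eta\to0$ as the window length and the composition depth grow. Storing the whole sample is therefore nearly optimal among one-pass methods. Polynomially below this threshold, the exponent of the sample complexity grows linearly with the window length, so the curse of dimensionality returns. In particular, networks of the statistically optimal size cannot be trained to the optimal rate in few passes at ordinary precision. Smoother models obey a corresponding polynomial bound. The lower bounds are unconditional, allow unlimited computation, and hold for Gaussian nonlinear autoregressions.

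## 1 Introduction

Quantile regression (QR) [Koenker and Bassett, 1978] with neural networks has a well-developed minimax theory [Padilla et al., 2022]. The main statistical argument for using networks is that they exploit compositional structure, which gives rates independent of the input dimension [Bauer and Kohler, 2019, Schmidt-Hieber, 2020, Kohler and Langer, 2021]. This matters for time series, where the dimension grows with the number of lags. Building on Jiao et al. [2024], Yu et al. [2025] obtained such rates for QR with RNNs and sparse RNNs (SRNNs) under mixing. Their networks have polynomially fewer weights than there are observations, and they recommend SRNNs when resources are limited.

These guarantees concern an exact empirical risk minimizer (ERM). An actual training procedure scans the series and updates a state of limited size, as does an RNN that adapts through its hidden state. For classical smoothness classes this costs essentially nothing: in least squares regression, one pass with memory comparable to the size of the fitted model is rate-optimal [Zhang and Simon, 2022, Quan and Lin, 2024]. We show that hierarchical interaction models are at the opposite extreme.

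Memory lower bounds for learning have mostly concerned problems of growing dimension. One approach uses communication complexity [Steinhardt and Duchi, 2015, Dagan and Shamir, 2018]. With it, Dudeja and Hsu [2024] proved that overparameterization is necessary in asymmetric tensor PCA, which is the closest earlier conclusion to ours. Another approach analyzes branching programs for parity-type problems [Raz, 2016, Garg et al., 2018]. There, Garg et al. [2021] obtained one-pass bounds inversely proportional to the bias of the labels, and Lyu et al. [2023] handled a constant number of passes. Recent preprints go further on noisy labels [arXiv:2612.49123, arXiv:2612.50783] and on the number of passes [arXiv:2612.46031], and we claim no priority for the parity problem itself. Our application needs a bound that is inverse-square in the bias, linear in the number of passes, and valid under limited independence alone. We prove one directly.

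**Model.** Let $\{(\mathbf x_t,y_t)\}_{t=1}^n$ be stationary, with $\mathbf x_t\in\mathbb R^{d_{\mathbf x}}$ and $n\ge3$. Stack $\mathbf x_{t-N+1},\dots,\mathbf x_t$ in time order into $X_t\in\mathbb R^d$, where $d=d_{\mathbf x}N$. For a fixed $\tau\in(0,1)$, suppose that

$$y_t=f_0(X_t)+\xi_t,\qquad \mathbb P(\xi_t\le0\mid X_t)=\tau .$$

Our lower bounds hold in each of the following two special cases.

**Example.** Let the $\xi_t$ be i.i.d. standard normal or Student variables, shifted to have $\tau$-quantile zero.

- **(E)** *Exogenous design.* The $\mathbf x_t$ are i.i.d. uniform on $[0,1]^{d_{\mathbf x}}$ and independent of the noise.
- **(A)** *Nonlinear autoregression.* Here $\mathbf x_t=y_{t-1}$, so that $y_t=f_0(y_{t-N},\dots,y_{t-1})+\xi_t$.

If $|f_0|\le K$, the chain in (A) satisfies Doeblin's condition in $N$ steps. It has a unique stationary law and is exponentially $\boldsymbol\beta$-mixing, uniformly in $f_0$.

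**Contributions.**

- We prove a tradeoff between sample size, memory and passes for hierarchical interaction models in fixed dimension (Theorem 2). It rests on a general theorem about multi-pass programs that read noisy signs (Theorem 1).
- We give upper bounds (Theorem 3). For models with a Lipschitz component and long windows, they locate the memory threshold for dimension-free estimation. They also show that $M$ bits of memory are worth about as much as $M$ observations (Theorem 4).

**Notations.** Write $[m]=\{1,\dots,m\}$ and $\|h\|_2^2=\mathbb E[h(X_t)^2\mathbb 1(X_t\in[0,1]^d)]$. The Lebesgue $L_2$ norm on $[0,1]^d$ is $\|\cdot\|_{\rm Leb}$. Constants, including those in $\lesssim$ and $\asymp$, may depend on the model parameters and on a failure probability $\delta\in(0,1)$. They never depend on $n,M,T$ or the accuracy $\varepsilon$. A random sign vector is *$w$-wise uniform* if every set of at most $w$ coordinates is uniformly distributed.

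## 2 Methodologies

### 2.1 Recurrent estimators

**Definition 1.** An *$(M,T)$-recurrent estimator* has a random seed $\omega$, independent of the data, and a state $s\in\{0,1\}^M$ whose initial value depends only on $\omega$. For each pass $j\in[T]$, and for $t=N,\dots,n$ in order, it updates

$$s\leftarrow\Phi_{j,t}(s,X_t,y_t,\omega).$$

Its output is $\widehat f=\Psi(s,\omega)$. The maps $\Phi_{j,t}$ and $\Psi$ are arbitrary measurable maps.

This is the usual multi-pass streaming model. It includes incremental gradient methods with $T$ epochs and full-batch methods with $T$ iterations, where $s$ holds the weights, sparsity pattern and optimizer variables. With $T=1$, it also includes any pretrained RNN with an $M$-bit hidden state, however many fixed weights it has.

### 2.2 Hierarchical interaction models

Let $\mathcal C_t^\beta(K)$ be the Hölder ball on $\mathbb R^t$ used by Yu et al. [2025]. Its norm adds the sup norms of all derivatives of order less than $\beta$ to the Hölder seminorms of the highest of these derivatives. Thus $\beta=1$ means bounded and Lipschitz.

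**Definition 2.** Fix $K\ge1$ and a finite set $\mathcal P\subset[1,\infty)\times\mathbb N$. The class $\mathcal H^1$ consists of functions in $\mathcal C_t^\beta(K)$, for $(\beta,t)\in\mathcal P$, applied to $t$ of the $d$ coordinates. For $l>1$, the class $\mathcal H^l$ consists of the functions $g(u_1,\dots,u_t)$ with $g\in\mathcal C_t^\beta(K)$, $(\beta,t)\in\mathcal P$ and $u_i\in\mathcal H^{l-1}$.

We assume that some pair in $\mathcal P$ has $t\ge2$, since otherwise every function depends on a single coordinate. Put

$$\gamma^\star=\frac{\beta^\star}{t^\star}=\min_{(\beta,t)\in\mathcal P}\frac\beta t,\qquad \beta_0=\min_{(\beta,t)\in\mathcal P}\beta,\qquad \kappa=\beta_0\gamma^\star .$$

The model admits a Lipschitz component when $\beta_0=1$, and then $\kappa=\gamma^\star$.

For the upper bounds we use the conditions of Yu et al. [2025]. Both (E) and (A) satisfy them.

**Assumption 1.** The conditional density of $\xi_t$ given $X_t$ is uniformly bounded, uniformly Lipschitz, and uniformly positive at zero. The mixing coefficients of the data satisfy $\boldsymbol\beta(j)\le C\exp(-cj^r)$ for some $C,c,r>0$.

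## 3 Statistical Theory

### 3.1 Multi-pass programs and noisy signs

An *$(M,T)$-program* is a deterministic procedure that reads $b\in\{\pm1\}^m$ in order $T$ times and keeps $M$ bits. Its update may depend on the pass and on the position.

**Theorem 1.** For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $0<\alpha\le1/8$, and let $\ell$ be an integer with

$$\ell\ge C_\delta\{\alpha^2MT+\log(2m)\}.$$

Suppose that $z\in\{\pm1\}^m$ is $2\ell$-wise uniform and that, given $z$, the signs $b_i$ are independent with means $\alpha z_i$. Then the final state of every $(M,T)$-program on $b$ is within total variation $\delta$ of its final state on a uniform input.

**Remark 1.** Haramaty et al. [2018] and Forbes and Kelley [2018] showed that limited independence plus noise fools bounded-memory tests. We borrow the Forbes–Kelley expansion, which by itself requires $\ell\log(1/\alpha)\gtrsim M$ for one pass. In our problem, that would give little more than the number of bits needed to write down $f_0$. The gain of $\alpha^{-2}$ for any number of passes comes from three steps.

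- **Conditioning.** Given the states at the ends of the passes, the input is generated by a Markov chain whose squared biases sum to $O(MT)$ on average.
- **Likelihood splitting.** Auxiliary signs factor the likelihood into a Markov kernel that is affine in $z$ and a weight that does not involve $z$. The logarithm of the weight can be capped at $O(\alpha^2MT+1)$.
- **Hypercontractivity.** Summing over all states then costs $2^{O(\alpha^2MT)}$ in place of $2^{O(MT)}$. The use of this inequality in streaming bounds goes back to Gavinsky et al. [2007].

### 3.2 Error bounds for QR estimators

**Theorem 2.** Let $k\ge3$ be an integer with $d\ge kt^\star+1$ and $l\ge2k+2$. Consider design (E) or (A). There is a constant $c_1\in(0,1)$ such that, if

$$n\,\big\{(1+\varepsilon^2MT)\log^2n\big\}^{k/2-1}\le c_1\,\varepsilon^{-k/(2\kappa)},\tag{3.1}$$

then for every $(M,T)$-recurrent estimator there is an $f_0\in\mathcal H^l$ with $\mathbb P(\|\widehat f-f_0\|_2\le\varepsilon)\le\delta$.

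The next theorem describes the two ends of this tradeoff.

**Theorem 3.** Under Assumption 1, for all small $\varepsilon$, there are $(M,1)$-recurrent estimators with $\mathbb P(\|\widehat f-f_0\|_2\le\varepsilon)\ge1-\delta$ for every $f_0\in\mathcal H^l$, using either of the following budgets:

(i) $M\lesssim\varepsilon^{-2-1/\gamma^\star}\log(1/\varepsilon)$ and $n\lesssim\varepsilon^{-2-1/\gamma^\star}\log^{1/r}(1/\varepsilon)$;

(ii) $M\lesssim\varepsilon^{-1/\gamma^\star}\log(1/\varepsilon)$ and $n\lesssim\varepsilon^{-2d-6}$.

To compare the two theorems, take $\beta_0=1$ and $l\ge2d$. Let $k\ge3$ be the integer part of $(d-1)/t^\star$, and fix $\eta\in(0,1)$. Up to logarithmic factors, the one-pass sample complexity is as follows.

| Memory in bits | Observations needed for error $\varepsilon$ |
|---|---|
| $M\ge\varepsilon^{-2-1/\gamma^\star}$ | at most $\varepsilon^{-2-1/\gamma^\star}$ |
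| $\varepsilon^{-1/\gamma^\star}\le M\le\varepsilon^{-2-(1-\eta)/\gamma^\star}$ | between $\varepsilon^{-\eta k/(2\gamma^\star)}$ and $\varepsilon^{-2d-6}$ |

Both exponents in the second row grow linearly with the window length. In terms of convergence rates, we obtain the following.

**Theorem 4.** In the setting of Theorem 2, the following statements hold.

(i) For every $(M,T)$-recurrent estimator there is an $f_0\in\mathcal H^l$ such that, with probability at least $1-\delta$,

$$\|\widehat f-f_0\|_2\gtrsim (MT)^{-\kappa/(2\kappa+1)}\,(n^{2/k}\log^2n)^{-\kappa}.$$

(ii) Let $k>2\beta_0(2\gamma^\star+1)$. Suppose a sequence of recurrent estimators has error at most $n^{-\gamma^\star/(2\gamma^\star+1)+o(1)}$ with probability greater than $\delta$, uniformly over $\mathcal H^l$. Then, for large $n$,

$$MT\ge n^{\nu-2/(k-2)},\qquad \nu=\frac{2\gamma^\star+1/\beta_0}{2\gamma^\star+1}.$$

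In particular, $MT\ge n^{1-2/(k-2)}$ when $\beta_0=1$.

(iii) For $2\le M\le n$, some $(M,1)$-recurrent estimator has error $\lesssim M^{-\gamma^\star/(2\gamma^\star+1)}(\log M)^{O(1)}$ with probability at least $1-\delta$, uniformly over $\mathcal H^l$.

For $\beta_0=1$ and $T=1$, parts (i) and (iii) agree up to logarithms and the factor $n^{2\gamma^\star/k}$, whose exponent vanishes as $k$ grows.

**Remark 2.** One known kink has the same effect as a Lipschitz component. Enlarge Definition 2 by allowing the fixed function $|\cdot|$ at any level. Then Theorems 2–4 hold with $\beta_0$ replaced by $1$, for every $\gamma^\star>0$ and however smooth the unknown components are. The proof is in Appendix B.1.

## 4 Application

The RNNs and SRNNs in Theorems 4(i) and 5(i) of Yu et al. [2025] have at most $n^{1/(2\gamma^\star+1)+o(1)}$ nonzero weights. Suppose such a network is trained as in Definition 1, with $n^{o(1)}$ bits per weight and $n^{o(1)}$ passes. By our Theorem 4(i), its worst-case error is at least

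$$n^{-\frac{\kappa}{(2\kappa+1)(2\gamma^\star+1)}-\frac{2\kappa}{k}-o(1)} .$$

For large $k$, this is polynomially worse than the ERM rate whenever $\kappa/(2\kappa+1)<\gamma^\star$. That condition holds for every model with $\beta_0=1$ and for every model with $\gamma^\star\ge1/2$. The loss, optimizer and initialization play no role.

For example, take $\mathcal P=\{(1,1),(2,2)\}$. The ERM attains error about $n^{-1/3}$ with about $n^{1/3}$ weights. As $k$ grows, few-pass training of the same network cannot beat $n^{-1/9}$, and reaching $n^{-1/3}$ takes nearly $n^{2/3}$ passes.

In their experiments, Yu et al. [2025] obtain SRNNs by pruning a trained dense network. Our results show that, in the worst case, either a much larger training state or polynomially many passes is unavoidable.

## 5 Conclusion

For hierarchical interaction models, the memory needed to learn a quantile function can be polynomially larger than the memory needed to describe it. With a Lipschitz component and long windows, the dimension-free rate requires the product of memory and passes to be nearly linear in the sample size.

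Three questions remain open. Our bounds do not give the exact exponent at a fixed window length. They do not match when $\beta_0>1$ and no kink is allowed. Finally, all passes must follow the same order, so reshuffling between epochs is covered only by counting each mini-batch as a pass.

## References

B. Bauer and M. Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Ann. Statist.*, 2019.

Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.

U. Feige, J. H. Kim, and E. Ofek. Witnesses for non-satisfiability of dense random 3CNF formulas. *FOCS*, 2006.

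M. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. *FOCS*, 2018.

S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

S. Garg, P. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. *RANDOM*, 2021.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

E. Haramaty, C. H. Lee, and E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.*, 2018.

Y. Jiao, Y. Wang, and B. Yan. Approximation bounds for recurrent neural networks with application to regression. arXiv:2409.05577, 2024.

R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 1978.

M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.*, 2021.

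A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.

X. Lyu, A. Tal, H. Wu, and J. Yang. Tight time-space lower bounds for constant-pass learning. *FOCS*, 2023.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

O. H. M. Padilla, W. Tansey, and Y. Chen. Quantile regression with ReLU networks: Estimators and minimax rates. *JMLR*, 2022.

M. Quan and Z. Lin. Optimal one-pass nonparametric estimation under memory constraint. *JASA*, 2024.

R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.

J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

J. Steinhardt, G. Valiant, and S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.

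B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 1994.

H. Yu, L. Wu, W.-X. Zhou, and Z. Ren. Nonparametric quantile regression with ReLU-activated recurrent neural networks. *NeurIPS*, 2025.

T. Zhang and N. Simon. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *Ann. Statist.*, 2022.

arXiv:2612.46031. Parity learning beyond constant passes.

arXiv:2612.49123. An optimal memory lower bound for learning parity with noise.

arXiv:2612.50783. Sample–memory tradeoffs for one-pass learning with noisy labels.

## Appendix

Appendix A proves the theorems. Appendix B proves the three lemmas used for Theorem 2.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Identify each function on $\{\pm1\}^m$ with its multilinear polynomial. Norms in this subsection refer to a uniform point of $\{\pm1\}^m$. The Bonami–Beckner inequality [O'Donnell, 2014, Chapter 9] states that

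$$\|h(\sigma\,\cdot)\|_2\le\|h\|_{1+\sigma^2},\qquad 0\le\sigma\le1.\tag{A.1}$$

Put $S=MT$. Let $g_0$ be the initial state and $G=(g_1,\dots,g_T)$ the states at the ends of the passes. Write $P_0$ for the law under uniform $b$, and $P_z$ for the law given $z$. It suffices to prove that $\mathbb E_zP_z(G\in E)\ge P_0(G\in E)-\delta$ for every set $E$.

**Step 1: Conditioning.** Let $V_i$ consist of $G$ and the states of all $T$ passes after position $i$. It lies in a set $\mathcal V$ of size $4^S$. The value $V_0$ is determined by $G$, and $V_i=\phi_i(V_{i-1},b_i)$ for a fixed map $\phi_i$.

By induction over the passes, $G(b)=g$ if and only if this recursion, started at $(g;g_0,\dots,g_{T-1})$, ends at $(g;g_1,\dots,g_T)$. Under $P_0$, given $G$ and $b_1,\dots,b_{i-1}$, the remaining signs are therefore uniform over the strings that lead from $V_{i-1}$ to this endpoint. Hence

$$\mu_i:=\mathbb E_0[b_i\mid G,b_1,\dots,b_{i-1}]$$

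is a function $\mu_i(V_{i-1})$. Set it to zero at states of probability zero. The chain rule for mutual information and Pinsker's inequality give

$$\mathbb E_0\sum_i\mu_i^2\le2I(G;b)\le2S.\tag{A.2}$$

**Step 2: Likelihood splitting.** For $b,w\in\{\pm1\}$, $|\mu|\le1$ and $|z|\le2$, define

$$q_z(b,w\mid\mu)=\frac{1+\mu b}{4}\Big[1+z\Big\{\alpha(b-\mu)+\frac w4\Big\}\Big].$$

This is a probability distribution, because $\alpha\le1/8$. Moreover,

$$\sum_wq_z(b,w\mid\mu)(1+4\alpha\mu w)=\frac{1+\mu b}{2}(1+\alpha zb).\tag{A.3}$$

For $z\in[-2,2]^m$, define a law $Q_z$ as follows. Draw $V_0$, which includes $G$, from its $P_0$-law $\pi$. Then successively draw $(b_i,w_i)$ from $q_{z_i}(\cdot\mid\mu_i(V_{i-1}))$ and set $V_i=\phi_i(V_{i-1},b_i)$. Let $R=\prod_i(1+4\alpha\mu_iw_i)>0$. Since $dP_z/dP_0=\prod_i(1+\alpha z_ib_i)$, identity (A.3) gives

$$P_z(G\in E)=\mathbb E_{Q_z}[\mathbb 1(G\in E)R].\tag{A.4}$$

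**Step 3: Hypercontractivity.** Let $p_{i,v}(z)=Q_z(V_i=v)$, which is a multilinear polynomial. After summing out $w$, the transition probabilities are

$$\tfrac12(1+\mu b)\{1+\alpha z(b-\mu)\}.$$

These remain probabilities for $|z|\le1/(2\alpha)$. So the functions $h_v(e)=p_{i,v}(e/(2\alpha))$ on $\{\pm1\}^m$ are nonnegative and sum to one over $v$.

With $\sigma=4\alpha$ we have $p_{i,v}(2e)=h_v(\sigma e)$. By (A.1), the bound $h_v\le1$, and concavity,

$$\sum_v\|p_{i,v}(2\,\cdot)\|_2\le\sum_v(\mathbb Eh_v)^{1/(1+\sigma^2)}\le|\mathcal V|^{\sigma^2}=2^{32\alpha^2S}.\tag{A.5}$$

**Step 4: Expansion.** Fix $\lambda\in\mathbb R$ and let $F(z)=\mathbb E_{Q_z}[\mathbb 1(G\in E)R^{\mathrm i\lambda}]$. Then $F(z)=\pi K_1(z_1)\cdots K_m(z_m)\mathbf 1_E$, where $\mathbf 1_E$ indicates the states with $G\in E$ and

$$K_i(z)[v,v']=\sum_{b,w:\ \phi_i(v,b)=v'}q_z(b,w\mid\mu_i(v))\,(1+4\alpha\mu_i(v)w)^{\mathrm i\lambda}.$$

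Each $K_i$ is affine in $z$, and its rows have $\ell_1$ norm at most one for $|z|\le2$. The row vector $u_i=\pi K_1\cdots K_i$ satisfies $|u_i[v]|\le p_{i,v}$ on $[-2,2]^m$.

Let $H_i$ be the sum of the monomials of $u_i$ that have degree exactly $\ell$ and contain $z_i$. Grouping the monomials of $F$ by the position of their $\ell$-th variable gives

$$F=F^{<\ell}+\sum_{i=1}^mH_iK_{i+1}\cdots K_m\mathbf 1_E ,$$

where $F^{<\ell}$ is the part of degree less than $\ell$. Every entry of $K_{i+1}\cdots K_m\mathbf 1_E$ has modulus at most one.

Since $z$ is $2\ell$-wise uniform, we have $\mathbb E_zF^{<\ell}=F(0)$ and $\mathbb E_z|H_i[v]|^2=\|H_i[v]\|_2^2$. Parseval's identity gives

$$\|H_i[v]\|_2\le2^{-\ell}\|u_i(2\,\cdot)[v]\|_2\le2^{-\ell}\|p_{i,v}(2\,\cdot)\|_2.$$

Together with (A.5), this shows that, uniformly in $\lambda$,

$$|\mathbb E_zF(z)-F(0)|\le\Delta:=m\,2^{32\alpha^2S-\ell}.\tag{A.6}$$

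**Step 5: Capping the weight.** Let $B=96\alpha^2S/\delta+\log(3/\delta)$. The characteristic function of the Cauchy law gives

$$\psi(R):=\min\{R,e^{2B}/R\}=e^B\int_{\mathbb R}(Re^{-B})^{\mathrm i\lambda}\,\mathrm{Cauchy}(d\lambda).$$

Combining $\psi(R)\le R$ with (A.4) and (A.6), we obtain

$$\begin{aligned}\mathbb E_zP_z(G\in E)&\ge\mathbb E_{Q_0}[\mathbb 1(G\in E)\psi(R)]-e^B\Delta\\&\ge P_0(G\in E)-\mathbb E_{Q_0}[R\,\mathbb 1(R>e^B)]-e^B\Delta .\end{aligned}$$

Under $Q_0$, the pair $(G,b)$ has law $P_0$, and the $w_i$ are uniform and independent of it. Thus $\mathbb E[R\mid b]=1$ and $\mathbb E[R^2\mid b]\le\exp(16\alpha^2\sum_i\mu_i^2)$.

By (A.2), we have $\sum_i\mu_i^2\le6S/\delta$ outside an event of probability $\delta/3$. When this inequality holds, $\mathbb E[R\,\mathbb 1(R>e^B)\mid b]\le e^{-B}\mathbb E[R^2\mid b]\le\delta/3$. Therefore $\mathbb E_{Q_0}[R\,\mathbb 1(R>e^B)]\le2\delta/3$. Finally, $e^B\Delta\le\delta/3$ when $C_\delta$ is large enough. □

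### A.2 Proof of Theorem 2

We embed a sparse parity problem in $\mathcal H^l$. Local predicates of this kind also underlie conditional running-time lower bounds for networks [Daniely and Vardi, 2021].

Let $p=kt^\star+1$, and let $x_1,\dots,x_p$ denote the last $p$ coordinates of a window, oldest first. Put

$$I_+=(1/2,1),\qquad I_-=(0,1/2),\qquad \mathcal B=I_+^2\times I_-^{p-2}.$$

Split $x_2,\dots,x_p$ into $k$ consecutive blocks of length $t^\star$. On $\mathcal B$, each block ranges over a cube of side $1/2$. Cut this cube into $D=q^{t^\star}$ congruent cells, where $q\in\mathbb N$. The *label* $\mathbf c(x)\in[D]^k$ lists the cells containing the blocks. For $\theta\in\{\pm1\}^{k\times D}$, let $\chi_\theta(\mathbf c)=\prod_{j=1}^k\theta_{j,\mathbf c_j}$.

**Lemma 1.** There are constants $c_2,c_3>0$ such that, for every $q$ and every $0<A\le c_2D^{-\kappa}$, there is a function $a:\mathbb R^d\to[0,A]$ with the following properties.

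(a) It depends only on $(x_1,\dots,x_p)$ and vanishes off $\mathcal B$.

(b) For every $\theta$, the function $f_\theta(x)=a(x)\chi_\theta(\mathbf c(x))$ belongs to $\mathcal H^l$.

(c) We have $\|a\|_{\rm Leb}=c_3A$, and $\mathbf c(X)$ is uniform on $[D]^k$ when $X$ has density proportional to $a^2$ on $[0,1]^d$.

**Lemma 2.** Suppose $m$ random labels have mutually independent coordinates, each with all atoms at most $C_0/D$. There is a constant $c_4>0$, depending on $(C_0,k,\delta)$, such that if $mw^{k/2-1}\le c_4D^{k/2}$, the following holds with probability at least $1-\delta$: for uniform $\theta$, the signs that $\chi_\theta$ assigns to the labels are $w$-wise uniform.

**Lemma 3.** Fix an $(M,T)$-recurrent estimator and the family of Lemma 1. Let $\alpha=CA\sqrt{\log n}\le1$ for a sufficiently large constant $C$. There is a random element $\Omega$, containing $\omega$ and with a law independent of $\theta$, that determines a number $m\lesssim n$, labels $\mathbf c^1,\dots,\mathbf c^m$, and an $(M+O(\log n),T)$-program, with the following properties.

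(a) Given $m$, the labels satisfy the hypothesis of Lemma 2 for a constant $C_0$.

(b) Fix $\theta$, and run the program on signs that are independent given $\Omega$, with means $\alpha\chi_\theta(\mathbf c^i)$. The joint law of $\omega$ and the first $M$ bits of its final state is within total variation $\delta$ of the joint law of $\omega$ and the estimator's final state under $f_0=f_\theta$.

*Proof of Theorem 2.* In both designs, the density of $X_t$ is bounded below on $[0,1]^d$, uniformly over $|f_0|\le K$. We can therefore choose $A\asymp\varepsilon$ so that $\|h\|_2\le\varepsilon$ implies $\|h\|_{\rm Leb}\le c_3A/2$.

If $c_1$ is small, (3.1) forces $\varepsilon$ to be small and $\log n\lesssim\log(1/\varepsilon)$. Hence $\alpha\le1/8$. Take the largest $q$ allowed by Lemma 1, so that $D\asymp\varepsilon^{-1/\kappa}$. We apply Theorem 1 and Lemmas 2 and 3 with $\delta'=\delta/13$.

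Draw $\theta$ uniformly, and compute $\widehat f$ from the program of Lemma 3. Independently draw two points $X',X''$ with density proportional to $a^2$. Put $z_i=\chi_\theta(\mathbf c^i)$, $z'=\chi_\theta(\mathbf c(X'))$ and $z''=\chi_\theta(\mathbf c(X''))$.

Theorem 1 applies to the program with some $\ell\lesssim(1+\varepsilon^2MT)\log^2n$. By (3.1) and Lemma 2, with probability at least $1-\delta'$ over $(\Omega,X',X'')$, the vector $(z,z',z'')$ is $(2\ell+2)$-wise uniform. Fix such an outcome.

Given any value of $(z',z'')$, the vector $z$ is still $2\ell$-wise uniform. By Theorem 1, the four conditional laws of the final state are all within $\delta'$ of one common law. Since $\mathbb E[z'z'']=0$, every function $\Gamma$ of the final state with $|\Gamma|\le1$ satisfies

$$|\mathbb E[\Gamma z'z'']|\le2\delta'.$$

Let $\widetilde f$ be $\widehat f$ clipped pointwise to $[-a,a]$, and take $\Gamma=(\widetilde f/a)(X')\,(\widetilde f/a)(X'')$. Put $Z=\langle\widetilde f,f_\theta\rangle_{\rm Leb}/\|a\|_{\rm Leb}^2$. Averaging over all outcomes gives

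$$\mathbb EZ^2=\mathbb E[\Gamma z'z'']\le3\delta'.$$

If $\|\widehat f-f_\theta\|_2\le\varepsilon$, then $\|\widetilde f-f_\theta\|_{\rm Leb}\le\|a\|_{\rm Leb}/2$, and so $Z\ge1/2$. This event has probability at most $12\delta'$. By Lemma 3(b), the actual estimator succeeds with probability at most $13\delta'=\delta$ on average over $\theta$, and hence for some $\theta$. □

### A.3 Proof of Theorem 3

It suffices to obtain error $O(\varepsilon)$. We use three standard facts.

First, functions in $\mathcal H^l$ are bounded by $K$ and are $\Lambda$-Lipschitz for the sup metric, with $\Lambda$ a constant. There are finitely many composition trees. On $[-K,K]^t$, the ball $\mathcal C_t^\beta(K)$ has sup-norm entropy $O(\varepsilon^{-t/\beta})$ [Kolmogorov and Tikhomirov, 1959]. Covering each node therefore gives an $\varepsilon$-net $\mathcal F\subset\mathcal H^l$, for the sup norm on $[0,1]^d$, with $\log|\mathcal F|\lesssim\varepsilon^{-1/\gamma^\star}$.

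Second, $m$ pairs $(X_t,y_t)$ spaced $N+j$ apart are within total variation $m\boldsymbol\beta(j)$ of i.i.d. pairs [Yu, 1994]. We take $j\asymp\log^{1/r}m$ and treat the pairs as i.i.d.

Third, Assumption 1 gives

$$\frac{\mathbb P(y_t\le v\mid X_t=x)-\tau}{v-f_0(x)}\asymp1\qquad\text{for }|v|\le K+1,\ v\ne f_0(x).\tag{A.7}$$

Integrating in $v$ shows that the conditional excess of the check loss $\rho_\tau(u)=u\{\tau-\mathbb 1(u<0)\}$ is of order $(v-f_0(x))^2$.

**Part (i).** Take $m\asymp\varepsilon^{-2-1/\gamma^\star}$ pairs, and store those with $X_t\in[0,1]^d$. Before storing, clip the response to $[-K,K]$ and round all entries to precision $\varepsilon^2$. Output a minimizer of the stored check loss over $\mathcal F$.

Clipping leaves loss differences unchanged, and rounding changes them by $O(\varepsilon^2)$. The variable

$$W_f=\{\rho_\tau(y-f(X))-\rho_\tau(y-f_0(X))\}\mathbb 1(X\in[0,1]^d)$$

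is bounded, with $\mathbb EW_f^2\le\|f-f_0\|_2^2\asymp\mathbb EW_f$. By Bernstein's inequality and a union bound, with the required probability, its empirical mean is within $\mathbb EW_f/2+O(\varepsilon^2)$ of $\mathbb EW_f$ for all $f\in\mathcal F$. Comparing with a net point within $\varepsilon$ of $f_0$ gives $\|\widehat f-f_0\|_2^2\lesssim\varepsilon^2$.

**Part (ii).** We use a halving argument that stores only corrections, in the spirit of Steinhardt et al. [2016]. Partition $[0,1]^d$ into $J\asymp\varepsilon^{-d}$ cubes of side at most $\varepsilon$, with centers $o_j$ and masses $\pi_j$. Process the cubes in turn, using fresh batches of $CJ\varepsilon^{-4}\log(1/\varepsilon)$ pairs.

Use one batch to estimate $\pi_j$, and skip the cube if the estimate is below $2\varepsilon^2/J$. Otherwise, scan $v\in\varepsilon\mathbb Z\cap[-K-1,K+1]$ upward, with one batch for each value. Let $v_j$ be the first value at which the batch sum of $\mathbb 1(X\in\text{cube }j)\{\mathbb 1(y\le v)-\tau\}$ is positive. The counters take $O(\log(1/\varepsilon))$ bits.

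When $|v-f_0(o_j)|\ge(\Lambda+1)\varepsilon$, (A.7) shows that the summand has a mean of the same sign as $v-f_0(o_j)$ and of size $\gtrsim\varepsilon\pi_j$. Its variance is at most $\pi_j$. By Bernstein's inequality, with the required probability, every skipped cube has $\pi_j\le4\varepsilon^2/J$, while every other cube has $\pi_j\ge\varepsilon^2/J$ and $|v_j-f_0(o_j)|\le(\Lambda+2)\varepsilon$.

Maintain a list of pairs $(j,v_j)$. Call $f\in\mathcal F$ *compatible* if $|f(o_j)-v_j|\le(\Lambda+3)\varepsilon$ for every listed pair. On reaching cube $j$, let $\bar v_j$ be a median of $f(o_j)$ over the compatible functions. Append $(j,v_j)$ only if the cube is not skipped and $|\bar v_j-v_j|>(\Lambda+3)\varepsilon$.

Each appended pair removes at least half of the compatible functions. On the event above, a net point within $\varepsilon$ of $f_0$ is never removed. We may therefore cap the list at $\log_2|\mathcal F|$ pairs, which gives the memory bound.

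On cube $j$, output $v_j$ if it is listed. Otherwise output $\bar v_j$, which can be recomputed from the listed pairs with smaller index. The error is $O(\varepsilon)$ outside the skipped cubes. On those cubes it is at most $2K$, and their total mass is at most $4\varepsilon^2$. The number of observations used is $O(\varepsilon^{-2d-5}\log^{1+1/r}(1/\varepsilon))$. □

### A.4 Proof of Theorem 4

For (i), put $u=c_1^{2/k}/(n^{2/k}\log^2n)\le1$ and $\varepsilon=(u/2)^\kappa(MT)^{-\kappa/(2\kappa+1)}$. Then

$$\varepsilon^{1/\kappa}(1+\varepsilon^2MT)\le u/2+(u/2)^{2\kappa+1}\le u,$$

which implies (3.1).

For (ii), condition (3.1) must fail at $\varepsilon=n^{-\gamma^\star/(2\gamma^\star+1)+o(1)}$. With $v=1/\{\beta_0(2\gamma^\star+1)\}$, this gives

$$1+\varepsilon^2MT\ge n^{(kv-2)/(k-2)-o(1)}.$$

The exponent $(kv-2)/(k-2)$ is positive and strictly exceeds $v-2/(k-2)$. Dividing by $\varepsilon^2$ proves the claim.

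Part (iii) follows by solving the bounds of Theorem 3(i) for $\varepsilon$. □

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Each $\mathcal H^j$ contains zero and is closed under negation. Some pair in $\mathcal P$ has $t\ge2$, so for a small $\lambda\in(0,1/2]$ there is an admissible component equal to $\lambda(v_1+v_2)$ on $[-1,1]^t$. A binary tree of these components, padded with zeros, gives the following rule: the sum of at most $2^s$ functions in $\mathcal H^j$, each bounded by one, belongs to $\mathcal H^{j+s}$ after multiplication by $\lambda^s$.

Fix nonzero smooth bumps with values in $[0,1]$: a bump $\varphi_0$ compactly supported in $I_+$, and a bump $\varphi$ compactly supported in $(0,1)^{t^\star}$. For $j\in[k]$, let $\varphi_j$ be the function of block $j$ that places a rescaled copy of $\varphi$ in each cell and vanishes elsewhere. Put $h=cq^{-\beta^\star}=cD^{-\gamma^\star}$ and

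$$u_0=h\varphi_0(x_1),\qquad u_j=h\,\theta_{j,\mathbf c_j}\varphi_j\quad(j\in[k]).$$

The bumps have disjoint supports and scale $1/(2q)$. Hence all $u_j$ belong to $\mathcal H^1$ when the constant $c\le1$ is small.

Since $k+1\le2^{k-1}$, the functions $U_\sigma=\lambda^{k-1}\sum_{j=0}^k\sigma_ju_j$ belong to $\mathcal H^k$ for all $\sigma\in\{\pm1\}^{k+1}$. For every sufficiently small $c'>0$, independently of $h$, the link

$$g(v)=c'h^{\beta_0}\cos\Big(\frac{v}{\lambda^{k-1}h}-\frac{(k+1)\pi}{2}\Big)$$

is bounded by one and has $\beta_0$-Hölder norm at most $K$. It is an admissible component that ignores any further arguments, so $g(U_\sigma)\in\mathcal H^{k+1}$.

At least $k+1$ levels remain. Expanding each sine into exponentials shows that

$$\lambda^{l-k-1}\sum_\sigma\Big(\prod_j\sigma_j\Big)g(U_\sigma)=\lambda^{l-k-1}2^{k+1}c'h^{\beta_0}\prod_{j=0}^k\sin(u_j/h),$$

and the left side belongs to $\mathcal H^l$. Since the sine is odd, this function equals $a\chi_\theta$ with $a=A\prod_{j=0}^k\sin\varphi_j$. Varying $c'$ gives every $A\le c_2D^{-\kappa}$. By scaling, $\|a\|_{\rm Leb}/A$ does not depend on $q$, and $a^2$ gives equal mass to all labels. □

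*Proof of Remark 2.* Replace the cosine construction by the identity

$$|u+v|-|u-v|=2\,\mathrm{sgn}(uv)\min\{|u|,|v|\},$$

which takes three levels, up to a constant factor. Apply it along a binary tree with leaves $u_0,\dots,u_k$. This takes at most $2k+2$ levels, and any remaining levels are filled by adding zero. The result is $a\chi_\theta$, where $a$ is $h$ times a minimum of fixed positive multiples of the $\varphi_j$. Lemma 1 follows with $\kappa=\gamma^\star$. A fixed Lipschitz node does not change the order of the entropy bound in Appendix A.3, so the other proofs apply unchanged. □

### B.2 Proof of Lemma 2

This is the usual count of even covers; compare Feige et al. [2006]. A product of $j$ of the signs has mean zero unless, in each of the $k$ coordinates, every value occurs an even number of times among the $j$ labels. Summing over pairings bounds the probability of this event by $(C_0j/D)^{kj/2}$.

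The probability that some nonempty set of at most $w$ labels has this property is therefore at most

$$\sum_{j=1}^w\Big(\frac{em}{j}\Big)^j\Big(\frac{C_0j}{D}\Big)^{kj/2}\le\sum_{j\ge1}\big\{e\,m\,w^{k/2-1}(C_0/D)^{k/2}\big\}^j.$$

This is at most $\delta$ when $c_4$ is small. If all these products have mean zero, the signs are $w$-wise uniform. □

### B.3 Proof of Lemma 3

**Step 1: Generating a response from a sign.** Let $\varrho$ be the symmetric noise density before its shift. The shift is a known constant and can be added afterwards. For an amplitude $a\in[0,A]$ and $z=\pm1$, write

$$\varrho(u-za)=\bar\varrho_a(u)\{1+zr_a(u)\},\qquad \bar\varrho_a(u)=\tfrac12\{\varrho(u-a)+\varrho(u+a)\}.$$

Here $\bar\varrho_a$ is even, $r_a$ is odd, and $|r_a|\le1$. Let $\widetilde r_a$ be $r_a$ clipped to $[-\alpha,\alpha]$.

Given a sign $b$, draw from the density $\bar\varrho_a(1+b\widetilde r_a/\alpha)$ by applying its quantile function to an auxiliary uniform variable. If $\mathbb Eb=\alpha z$, the draw has density $\bar\varrho_a(1+z\widetilde r_a)$. Its total variation distance from $\varrho(\cdot-za)$ is at most $\int\bar\varrho_a\mathbb 1(|r_a|>\alpha)$.

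For Student noise, $|r_a|\le A\|(\log\varrho)'\|_\infty\le\alpha$, so this integral is zero. For normal noise, $|r_a(u)|=|\tanh(au)|\le A|u|$, so it is at most $2\exp\{-(C\sqrt{\log n}-1)^2/2\}$. For large $C$, the total error over $O(n)$ successive draws is at most $\delta/2$. This remains true when the amplitudes depend on earlier draws.

**Step 2: Design (E).** Concatenate the covariates into one scalar sequence. Call a time $t$ *marked* if the last $p-1$ coordinates of $X_t$ lie in $I_+\times I_-^{p-2}$. Two occurrences of this pattern cannot overlap. Conditional on which scalars lie in $I_+$ and in $I_-$, the labels at marked times are therefore independent and uniform. This proves (a).

Let $\Omega$ contain $\omega$, the covariates, the noise at unmarked times, and the auxiliary uniforms. At unmarked times $f_\theta(X_t)=0$, so $\Omega$ determines $y_t$. At the $i$-th marked time, generate $y_t$ from $b_i$ by Step 1, with amplitude $a(X_t)$.

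For fixed $\Omega$, every pass generates the same data. Running the estimator on these data is an $(M,T)$-program on $b$, and Step 1 gives (b).

**Step 3: Design (A).** Call $t$ *active* if $(y_{t-p},\dots,y_{t-1})\in\mathcal B$. Adjoin an independent copy of the noise, and exchange the two copies at active times. Activity is determined by the past, so this produces two independent i.i.d. noise sequences $\zeta,\zeta'$ with

$$y_t=\zeta_t\ \text{ at inactive times},\qquad y_t=f_\theta(X_t)+\zeta'_t\ \text{ at active times}.\tag{B.1}$$

Now call $t$ *marked* if $(\zeta_{t-p+1},\dots,\zeta_{t-1})\in I_+\times I_-^{p-2}$, and compute its label from these values. Marked patterns do not overlap, and the noise density is bounded above and below on $[0,1]$. So (a) follows as in Step 2.

Two occurrences of the pattern defining $\mathcal B$ cannot overlap either. If $t$ is active, the preceding $p-1$ times are therefore inactive, and $y=\zeta$ at those times. Hence every active time is marked, and its label is $\mathbf c(X_t)$.

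Call a run of $p$ consecutive unmarked times a *reset*. On a reset $y=\zeta$. Since $f_\theta$ uses only the last $p$ values, the recursion (B.1) can be restarted there with no other knowledge of the past. Any $p$ consecutive values of $\zeta$ outside $I_-$ produce a reset. Thus, for some $J\lesssim\log n$, with probability at least $1-\delta/2$, every interval of $J$ times in $[-J,n]$ contains a reset. Outside this event, define the program arbitrarily.

Let $\Omega$ contain $\omega$, $\zeta$ and the auxiliary uniforms. Attach one input sign to each marked time in $[-J,n]$. Starting from the first reset, follow (B.1), generating each active response from its sign by Step 1. Conditional on $\zeta$, the resulting path is within total variation $\delta/2$ of the true path.

Because of the resets, each $y_t$ with $t\ge0$ is determined by $\Omega$ and the signs attached to times in $(t-J,t]$. A program that keeps the most recent $J+N$ signs can therefore reconstruct every $(X_t,y_t)$, identically in each pass, and update the estimator. This proves (b). □
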